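# Systematic resampling as unbiased compression: a central limit theorem with applications to particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systematic resampling is the usual choice in particle filters, yet the central limit theorems for these algorithms do not cover it. One uniform variable decides the fate of all $N$ particles, and the outcome depends on their order. We prove a central limit theorem for the filter as it is run in practice, without sorting or shuffling, over any fixed number of steps. We require bounded positive potentials whose conditional laws are not purely singular. The proof also covers stratified resampling.

We treat resampling as an unbiased compression of the weight vector and identify the covariance of the noise that it adds. For randomly ordered particles, we compute this covariance in closed form. It need not vanish as the weights become uniform, and it can exceed that of multinomial resampling by an arbitrarily large factor.

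## 1 Introduction

A particle filter (Gordon et al., 1993) moves $N$ particles, weights them, and replaces the real weights by integer numbers of offspring. Two popular rules for the last step are *stratified* and *systematic* resampling (Kitagawa, 1996; Carpenter et al., 1999). The second originates in survey sampling (Madow, 1949; Hartley and Rao, 1962) and is the usual recommendation (Chopin and Papaspiliopoulos, 2020).

Central limit theorems (CLTs) are classical for multinomial and residual resampling (Del Moral and Guionnet, 1999; Chopin, 2004; Künsch, 2005). For stratified resampling, Gerber et al. (2019) obtain one when the particles are sorted along a Hilbert curve. The work closest to ours is that of Flenghi and Jourdain (2023a,b). They prove a CLT for *one* stratified step applied to i.i.d. particles, by showing that the cumulative weights become uniform modulo one. Their treatment of later steps rests on a conjecture.

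For systematic resampling, Douc et al. (2005) arrange the particles in an order for which the error does not even tend to zero. This leaves open what happens with the order that the filter itself produces. To our knowledge, no CLT was available in that case.

Our approach comes from a different problem. In their study of compressed least-squares regression, Philippenko and Dieuleveut (2024) show that unbiased compressors with the same variance are told apart by their *covariance*. They also observe that quantization, under shared randomness, satisfies a Hölder bound in mean square although it is not Lipschitz. This lets them split the noise into an *additive* part, evaluated at the limit point, and a *multiplicative* part that does not affect the limit law. Resampling is an unbiased quantization of the weights, and we apply the same split to its random normalizing constant.

> **Goal.** Prove that the particle filter with systematic resampling has Gaussian fluctuations of order $N^{-1/2}$, and identify their variance.

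Three conclusions follow. The last two concern randomly ordered particles.

**Take-away 1.** *The order produced by the filter is random enough for a CLT.*

**Take-away 2.** *With nearly uniform weights, independent rounding adds almost no variance. Systematic resampling gives each offspring count the same law, yet it can add one third of the variance of a fresh sample.*

**Take-away 3.** *Random ordering does not make systematic resampling as good as multinomial resampling, even up to a constant factor.*

**Model 1 (Feynman–Kac flow).** On a standard Borel space $E$, we are given a law $\eta_0$, Markov kernels $(M_t)_{t\ge1}$ and positive measurable potentials $(G_t)_{t\ge0}$. Set
$$c_t=\eta_t(G_t),\qquad \pi_t(f)=\eta_t(G_tf)/c_t,\qquad \eta_{t+1}=\pi_tM_{t+1}.$$
To treat time $0$ like the others, fix $y_0\in E$ and put $\pi_{-1}=\delta_{y_0}$ and $M_0(y,\cdot)=\eta_0$.

**Definition 1 (Resampling operators).** Let $(U_j)_{j\in\mathbb Z}$ be uniform on $[0,1)$, either all equal (*systematic*) or independent (*stratified*). Let $\Pi=\{j-U_j:j\in\mathbb Z\}$. Its stationary version is $\Pi^*=\Pi-\Theta$, where $\Theta$ is an independent uniform variable on $[0,1)$.

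For weights $w=(w^i)$ with partial sums $S^i$, and a point set $\Lambda$, define
$$\mathcal C_\Lambda(w)^i=\#\big(\Lambda\cap(S^{i-1},S^i]\big),\qquad S^0=0.$$

For $\Lambda\in\{\Pi,\Pi^*\}$, the number of points in an interval has mean equal to its length, and differs from that length by less than $2$.

**Algorithm 1 (Particle filter).** Start from $Y_0^1=\dots=Y_0^N=y_0$. At each time $t\ge0$:

1. Draw $X_t^i\sim M_t(Y_t^i,\cdot)$ independently, and let $\eta_t^N$ be their empirical measure.
2. Put $\bar G_t=\eta_t^N(G_t)$, $w_t^i=G_t(X_t^i)/\bar G_t$ and $n_t=\mathcal C_\Pi(w_t)$, with a fresh copy of $\Pi$.
3. Let $Y_{t+1}$ list $n_t^1$ copies of $X_t^1$, then $n_t^2$ copies of $X_t^2$, and so on.

The *shuffled* variant also applies a uniform random permutation to $Y_{t+1}$.

**Challenges, contributions and outline.** Given the particles, systematic resampling has no independent summands. Moreover, replacing $\bar G_t$ by $c_t$ moves the partial sums by order $\sqrt N$, so the Hölder bound cannot be applied to the whole weight vector.

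1. In Section 2, we state the CLT. Its proof cuts the population into short blocks. Moving weight from the left of a block to its right randomizes the resampling of that block, while leaving $\bar G_t$ and all other blocks unchanged. The Hölder bound then applies block by block.
2. In Section 3, we compute the covariance for randomly ordered particles and compare the schemes.

All proofs are in the supplementary material.

**Notation.** Test functions are bounded, real and measurable. Unless stated otherwise, limits are taken as $N\to\infty$ with $t$ fixed. The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line and never depend on $N$.

## 2 Central limit theorem for Algorithm 1

### 2.1 Assumptions and definition of the resampling noise's covariance

**Assumption 1 (Bounded potentials).** For all $t$, $0<G_t\le1$.

Any finite upper bound reduces to $1$ by scaling.

**Assumption 2 (Non-singular weights).** For all $t$, there is a set of $y$ of positive $\pi_{t-1}$-measure for which the law of $G_t$ under $M_t(y,\cdot)$ has a nonzero absolutely continuous component.

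At $t=0$, this is the condition of Flenghi and Jourdain (2023a). It holds on $\mathbb R^d$ whenever $\eta_0$ and the kernels have positive densities and each $G_t$ is $C^1$ and non-constant.

**Definition 2 (Mutation and resampling noises).** Let
$$W_t^N(h)=\frac1{\sqrt N}\sum_{i=1}^N\big(h(X_t^i)-M_th(Y_t^i)\big),\qquad \Xi_t^N(f)=\frac1{\sqrt N}\sum_{i=1}^Nf(X_t^i)(n_t^i-w_t^i),$$
and $\Sigma_t(h)=\pi_{t-1}\big(M_t(h^2)-(M_th)^2\big)$.

Siblings are stored next to each other, so the variance of $\Xi_t^N$ involves the joint law of neighbouring particles. We describe its limit by a law $P_t$ on $E^{\mathbb N}$.

**Definition 3 (Local limit and resampling covariance).** Let $P_0=\eta_0^{\otimes\mathbb N}$. Given $P_t$, draw $(X^i)_{i\ge1}\sim P_t$ and an independent $\Pi^*$. Put
$$w^i=G_t(X^i)/c_t,\qquad n=\mathcal C_{\Pi^*}(w),\qquad e^i=f(X^i)(n^i-w^i),$$
and define
$$R_t(f)=\mathbb E[(e^1)^2]+2\sum_{k\ge1}\mathbb E[e^1e^{1+k}].\tag{1}$$
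Let $(Y^j)_{j\ge1}$ list $n^1$ copies of $X^1$, then $n^2$ copies of $X^2$, and so on. Set
$$Q_{t+1}(\varphi)=\mathbb E\sum_{j=1}^{n^1}\varphi(Y^j,Y^{j+1},\dots),\qquad P_{t+1}=Q_{t+1}M_{t+1}^{\otimes\mathbb N}.$$
For the shuffled variant, take $Q_{t+1}=\pi_t^{\otimes\mathbb N}$ instead, so that $P_t=\eta_t^{\otimes\mathbb N}$ for all $t$.

### 2.2 Asymptotic normality

**Theorem 1 (CLT for the noises).** *Under Assumptions 1 and 2, consider Algorithm 1 with systematic or stratified resampling, with or without shuffling. Each $P_t$ is a well-defined stationary law with marginal $\eta_t$, and the series (1) converges absolutely. For every $T$ and all test functions $h_t,f_t$, the vector*
$$\big(W_t^N(h_t),\ \Xi_t^N(f_t)\big)_{0\le t\le T}$$
*converges in law to a centered Gaussian vector with independent coordinates, of variances $\Sigma_t(h_t)$ and $R_t(f_t)$.*

**Corollary 2 (CLT for the filter).** *In the same setting, $\sqrt N(\eta_t^N-\eta_t)(f)$ converges in law to $\mathcal N(0,V_t(f))$. Here $V_0=\Sigma_0$ and, with $g=M_{t+1}f$,*
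$$V_{t+1}(f)=V_t\big(c_t^{-1}G_t\,(g-\pi_tg)\big)+R_t(g)+\Sigma_{t+1}(f).$$
*The filtering estimate $\eta_t^N(G_tf)/\bar G_t$ and the likelihood estimate $\prod_{s\le t}\bar G_s$ are also asymptotically normal at rate $\sqrt N$.*

Replacing $R_t(g)$ by $\operatorname{Var}_{\pi_t}(g)$ gives the classical recursion for multinomial resampling (Chopin, 2004). The scheme therefore affects the limit only through $R_t$.

## 3 Application: impact of the scheme on the covariance

In this section $P_t=\eta_t^{\otimes\mathbb N}$. This holds at $t=0$, and at every time for the shuffled variant. We drop the index $t$ and write $w=G/c$.

**Proposition 3 (Covariance of systematic resampling).** *Under Assumptions 1 and 2, let $z_k=\exp(2\pi\mathrm ikw)$ and $\lambda_k=\eta(f(1-z_k))/\eta(1-z_k)$. Then*
$$R^{\rm sys}(f)=\sum_{k\ge1}\frac{\eta\big(|f-\lambda_k|^2\,|1-z_k|^2\big)}{2\pi^2k^2}\ \le\ \frac13\operatorname{Var}_\eta(f).$$

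Since $\operatorname{Var}_\pi(f)\ge(\inf w)\operatorname{Var}_\eta(f)$, systematic resampling is at least as good as multinomial resampling whenever $w\ge1/3$. The next result shows that the constant in Proposition 3 is optimal, and that this comparison fails without a condition on $w$.

**Corollary 4 (Nearly integer weights).** *Fix $\eta$ and let $w=u+\varepsilon\xi>0$. Here $u$ is bounded and integer-valued with $\eta(u)=1$, and $\xi$ is bounded and centered, with an absolutely continuous law under $\eta$. As $\varepsilon\downarrow0$:*

1. *$R^{\rm sys}(f)\to\operatorname{Cov}_\eta(f,\xi)^2/(3\operatorname{Var}_\eta\xi)$.*
2. *If $u\equiv1$, then $R^{\rm strat}(f)\to\operatorname{Var}_\eta(f)/3$.*
3. *Let $\eta$ be uniform on $[-1,1]$, $\xi(x)=x$, $u(x)=2\cdot\mathbf 1_{x\le0}$ and $f(x)=\mathbf 1_{x>0}$. Then $R^{\rm sys}(f)\to1/16$, whereas $\operatorname{Var}_\pi(f)\le\varepsilon/4$.*

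**Interpretation.** Rounding each weight independently and without bias gives each $n^i$ the same law as systematic resampling. It adds the variance $\eta\big(f^2\{w\}(1-\{w\})\big)=O(\varepsilon)$, where $\{\cdot\}$ is the fractional part. The limit in item 1 is thus entirely due to correlations. Informally, the cumulative weight modulo one is a slow random walk, and the rare rounding events occur in long bursts.

The order of limits matters. Chopin et al. (2022) study weakly informative weights at fixed $N$, whereas we let $N\to\infty$ first.

## 4 Conclusion and open directions

**Conclusion.** Under Assumptions 1 and 2, particle filters with systematic or stratified resampling satisfy a CLT at every fixed time, in their natural order. The scheme enters through one covariance, which the laws of the individual offspring counts do not determine.

**Open directions.** Assumption 2 excludes finite state spaces, and our decoupling argument does not apply to them. We also do not treat unbounded potentials or bounds that are uniform in time.

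# Supplementary material

Appendix A collects technical results. Appendix B proves the results of Section 2, and Appendix C those of Section 3. By scaling, we assume $|f|\le1$ in the estimates.

## A Technical results

### A.1 Two inequalities

The first lemma is the analogue for resampling of the Hölder-type bound of Philippenko and Dieuleveut (2024).

**Lemma S1 (Hölder bound).** *Let $w,v\in[0,\kappa]^m$ and $|f^i|\le1$, and put $\Delta(w)=\sum_if^i(\mathcal C_{\Pi^*}(w)^i-w^i)$. With the same $\Pi^*$ for both inputs,*
$$\mathbb P\big(\mathcal C_{\Pi^*}(w)\ne\mathcal C_{\Pi^*}(v)\big)\le m\|w-v\|_1,\qquad \mathbb E|\Delta(w)-\Delta(v)|^2\le(\kappa+2)^2m^3\|w-v\|_1.$$

*Proof.* The counts differ only if a point falls between the $i$-th partial sums of $w$ and $v$, for some $i$. Each of these $m$ intervals has length at most $\|w-v\|_1$, which gives the first bound.

The variable $\Delta(w)-\Delta(v)$ is the centered version of $\sum_if^i(\mathcal C_{\Pi^*}(w)^i-\mathcal C_{\Pi^*}(v)^i)$. This sum is bounded by $(\kappa+2)m$ and vanishes when the counts agree. ∎

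**Lemma S2 (Sums on the circle).** *Consider a sum of independent variables on $\mathbb R/\mathbb Z$, of which $s$ have a density bounded by $K\ge1$. Its total variation distance to the uniform law is at most $C\rho^s$, where $C$ and $\rho$ depend only on $K$.*

*Proof.* If $\theta$ has density at most $K$, so does $k\theta$ for every integer $k\ne0$. Any arc of length $1/(2K)$ then has mass at most $1/2$, so
$$|\mathbb Ee^{2\pi\mathrm ik\theta}|\le\rho:=\tfrac12\big(1+\cos(\pi/(2K))\big).$$
For $s\ge2$, apply this bound to $s-2$ of the densities, and apply Cauchy–Schwarz and Parseval to the other two. The Fourier coefficients of the sum at nonzero frequencies then have absolute sum at most $K\rho^{s-2}$. The cases $s<2$ are absorbed in $C$. ∎

### A.2 Regular arrays

For $Z\in E^N$, an *$(A,r)$-run* is a set of $r$ consecutive indices whose entries lie in $A$. Let $b_\ell(Z;A,r)$ count the intervals of $\ell$ indices in $\{1,\dots,N\}$ that contain no such run.

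**Definition S3.** A random array $Z=(Z^1,\dots,Z^N)$, defined for each $N$, is *regular with limit $P$* if the following hold. We write $\mu$ for the first marginal of $P$.

- **(L)** For every $k$ and every test function $\varphi$ on $E^k$, $\ N^{-1}\sum_{i\le N-k+1}\varphi(Z^i,\dots,Z^{i+k-1})\to P(\varphi)$ in probability.
- **(R)** Whenever $\mu(A)>0$ and $r\ge1$, there are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$, determined by the history up to $Z$, such that for all $p,\ell,N\ge1$,
$$\mathbb E[\mathbf 1_{\Omega_N}b_\ell(Z;A,r)]\le C_pN\ell^{-p}.$$

Property (L) forces $P$ to be stationary. Since $b_\ell\le N$, property (R) only needs checking for large $\ell$.

**Lemma S4 (Mutation and shuffling).** *Let $Z$ be regular with limit $P$. Moving its entries independently with a kernel $M$ gives a regular array with limit $PM^{\otimes\mathbb N}$. Shuffling $Z$ gives a regular array with limit $\mu^{\otimes\mathbb N}$.*

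*Proof. Mutation.* Call the new array $X$. Given the past, its local average in (L) has variance $O(1/N)$, and its mean is the local average of $M^{\otimes k}\varphi$ along $Z$. This proves (L).

If $\mu M(A)>0$, choose $a>0$ such that $A'=\{y:M(y,A)\ge a\}$ has positive $\mu$-measure. An interval of length $\ell$ contains $s=\lfloor\sqrt\ell\rfloor$ disjoint subintervals of length $s$. Disjoint $(A',r)$-runs become $(A,r)$-runs independently, each with probability at least $a^r$. Hence
$$\mathbb E[b_\ell(X;A,r)\mid\text{past}]\le s\,b_s(Z;A',r)+N(1-a^r)^s,$$
which proves (R).

*Shuffling.* Drawing $2k$ entries with or without replacement differs by $O(1/N)$ in total variation. The first two moments of the local average therefore show that it equals $\mu_N^{\otimes k}(\varphi)+o_{\mathbb P}(1)$, where $\mu_N$ is the empirical measure of $Z$.

It remains to see that $\mu_N^{\otimes k}(\varphi)\to\mu^{\otimes k}(\varphi)$, and here we only claim what is used below. After shuffling, (L) is only ever applied to functions $\varphi=M^{\otimes k}\psi$, where $M$ is the next kernel and $\psi$ is a test function. In fact, the following argument covers every test function for the arrays of Algorithm 1.

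The array $Z$ consists of copies of the particles $X_t^i$, at most $K$ of each with probability tending to one (see Lemma S8). Call the bound below *domination*: for each $k$, on events of probability tending to one,
$$\mathbb E\Big[\mathbf 1_{\Omega_N}N^{-k}\sum_{i_1,\dots,i_k}|\varphi|(Z^{i_1},\dots,Z^{i_k})\Big]\le C\mu^{\otimes k}(|\varphi|)+C\|\varphi\|_\infty/N.\tag{S0}$$
Convergence holds for finite sums of product functions by (L) with $k=1$. Such sums, uniformly bounded, approximate $\varphi$ in $L^1(\nu^{\otimes k})$ for any given probability $\nu$. It is therefore enough to have (S0) with $\mu$ replaced by some probability $\nu\gg\mu$.

Take $\nu=\eta_0M_1\cdots M_t$, which dominates $\mu=\pi_t$, and $\Omega_N=\{\bar G_s\ge c_s/2\text{ for all }s\le t\}$. On $\Omega_N$, every particle has at most $K$ offspring at each step. We can thus realize the population as a subset of $N$ independent $K$-ary trees of depth $t$, each moved by the kernels $M_s$. Each leaf has law $\nu$, and leaves of distinct trees are independent. Only $O(N^{k-1})$ tuples of leaves use a tree twice. This proves (S0) with $\nu$, and hence (L).

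For (R), let $a=\mu(A)/2$, and let $\Omega_N$ be the event that at least $aN$ entries lie in $A$. Reveal the first $\lfloor a\ell/(2r)\rfloor$ groups of $r$ entries of an interval. Each revealed entry lies in $A$ with conditional probability at least $a/2$. The interval therefore has no run with probability at most $(1-(a/2)^r)^{\lfloor a\ell/(2r)\rfloor}$. ∎

The shuffling statement is thus proved, and used, only for the resampled arrays of Algorithm 1, once $\bar G_s\to c_s$ is known for all $s\le t$.

## B Proof of the central limit theorem

### B.1 Proof principle

We argue by induction on $t$. The hypothesis $(H_t)$ has two parts:

- $Y_t$ is regular with limit $Q_t$, whose marginal is $\pi_{t-1}$;
- the conclusion of Theorem 1 holds for all times before $t$.

It is trivial for $t=0$, with $Q_0=\delta_{y_0}^{\otimes\mathbb N}$. Assume $(H_t)$. By Lemma S4, $X_t$ is regular with limit $P_t$.

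For $g=M_{s+1}f$, the definitions give
$$\sqrt N(\eta_{s+1}^N-\eta_{s+1})(f)=W_{s+1}^N(f)+\Xi_s^N(g)+\bar G_s^{-1}\sqrt N(\eta_s^N-\eta_s)\big(G_s(g-\pi_sg)\big).\tag{S1}$$
Each $W_s^N(f)$ is bounded in $L^2$. Iterating (S1) under $(H_t)$ therefore yields
$$\bar G_s-c_s=O_{\mathbb P}(N^{-1/2})\qquad\text{for all }s\le t.\tag{S2}$$

We now drop the index $t$. Let $\mathcal F$ be the history up to $Y$. Given $\mathcal F$, the particles $X^i$ are independent.

**Good indices.** Let $p_y$ be a jointly measurable density of the absolutely continuous part of the law of $G$ under $M(y,\cdot)$. By Assumption 2, there is $\delta\in(0,1)$ such that
$$D=\Big\{y:\int\min(p_y,1)\ge\delta\Big\}$$
has positive $\pi_{t-1}$-measure. Call $i$ *good* if $Y^i\in D$.

We use the splitting technique of Nummelin (1978). To each good $i$, attach a coin with success probability $\delta$, such that on success $G(X^i)$ has density proportional to $\min(p_{Y^i},1)$. This density is at most $1/\delta$.

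In particular, $G(X^i)\ge\delta/2$ with conditional probability at least $\delta/2$. Chernoff's bound then gives, for any $\mathcal F$-measurable set $J$ containing $s$ good indices,
$$\mathbb P\Big(\sum_{i\in J}G(X^i)<1\ \Big|\ \mathcal F\Big)\le C\rho^s.\tag{S3}$$
Since $c\le1$ and $\bar G\le1$, normalized weights are at least as large as potentials.

**Blocks.** Put $\ell=\lceil N^{1/20}\rceil$ and $m=\ell^3$, so that $\ell^2/m\to0$ and $m^3/\sqrt N\to0$. The *pads* of an interval of indices are the $\ell$ indices on its left and the $\ell$ indices on its right.

Following Bernstein's blocking method, we decouple blocks of length $m$ (B.2) and prove a conditional CLT for them (B.3). We then show that the next generation is regular (B.4).

### B.2 Decoupling the blocks

**Lemma S5.** *Let $(I_b)$ be deterministic intervals which, together with their pads, are pairwise disjoint and contained in $\{1,\dots,N\}$. Let $I=\bigcup_bI_b$, and let $\mathcal G$ be generated by $\mathcal F$, $\bar G$ and $(X^i)_{i\in I}$. With fresh independent copies $\Pi_b^*$ of $\Pi^*$, put*
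$$(\tilde n^i)_{i\in I_b}=\mathcal C_{\Pi_b^*}\big((G(X^i)/\bar G)_{i\in I_b}\big).$$
*Jointly with $\mathcal G$, the laws of $(n^i)_{i\in I}$ and $(\tilde n^i)_{i\in I}$ differ by $o(1)$ in total variation.*

*Proof. Pairing.* Let $s=\lfloor\sqrt\ell\rfloor$. Apply (R) to $(Y;D,1)$ with $p>40$. With probability tending to one, $b_s(Y;D,1)=0$, so every pad contains at least $s$ good indices.

On this $\mathcal F$-measurable event, pair the first $s$ good indices of the left pad of each $I_b$ with the first $s$ good indices of its right pad. Let $\mathcal H$ be generated by $\mathcal F$, the unpaired particles, the coins, and the sum $G(X^i)+G(X^{i'})$ of each pair. Then $\bar G$ is $\mathcal H$-measurable, so $\mathcal G\subset\mathcal H$. Given $\mathcal H$, the potentials of the left members of the pairs are independent.

Let $\theta_b$ be the total normalized weight to the left of $I_b$, modulo one. Pairs attached to earlier blocks contribute to $\theta_b$ only through their sums. Pairs attached to later blocks do not contribute. Therefore
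$$\theta_b=(\text{an }\mathcal H\text{-measurable term})+\sum_{i\text{ paired, in the left pad of }I_b}G(X^i)/\bar G\pmod1,$$
and the $\theta_b$ are independent given $\mathcal H$.

*Uniformity.* Given $\mathcal F$ and two successful coins, the sum of a pair has a density $q$ on $(0,2]$. Call the pair *active* if both coins succeed and $q\ge1/4$ at the observed sum. Given $\mathcal F$, pairs are active independently, each with probability at least $\delta^2/2$. Outside an event of probability at most $N\rho^s$, every block therefore has at least $\delta^2s/4$ active pairs.

For an active pair, the left potential has density at most $4/\delta^2$ on $(0,1]$, given $\mathcal H$. After division by $\bar G$ and reduction modulo one, its density is at most
$$(4/\delta^2)\,\bar G\,\lceil1/\bar G\rceil\le8/\delta^2.$$
By Lemma S2, the conditional law of $(\theta_b)_b$ is within $CN\rho^s=o(1)$ of that of independent uniform variables.

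*Counts.* In the systematic case, the counts in $I_b$ are produced by the point set $\mathbb Z-U_0-\theta_b$. For independent uniform $\theta_b$, these sets are independent copies of $\Pi^*$.

In the stratified case, (S3) shows that every pad has weight at least $1$ with probability tending to one. On that event, no stratum $(j-1,j]$ meets two blocks. Given all particles, we may then use an independent copy $\Pi_b$ of $\Pi$ for each block without changing the law of the counts. The law of $\Pi$ is invariant under integer shifts, so these counts are produced by $\Pi_b-\theta_b$. For independent uniform $\theta_b$, these are again independent copies of $\Pi^*$. ∎

### B.3 Additive and multiplicative noise

Cut $\{1,\dots,N\}$ into consecutive cells of length $m+2\ell$ and a shorter remainder. From now on, $I_b$ denotes the central $m$ indices of cell $b$, and $\mathcal G$ and $\tilde n$ refer to these blocks. With the same $\Pi_b^*$, define the counts at the limiting normalization and the two block errors:
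$$(n_\circ^i)_{i\in I_b}=\mathcal C_{\Pi_b^*}\big((G(X^i)/c)_{i\in I_b}\big),$$
$$\Delta_b=\sum_{i\in I_b}f(X^i)\Big(\tilde n^i-\frac{G(X^i)}{\bar G}\Big),\qquad \Delta_b^{\rm add}=\sum_{i\in I_b}f(X^i)\Big(n_\circ^i-\frac{G(X^i)}c\Big).$$
The multiplicative noise is $\Delta_b-\Delta_b^{\rm add}$.

**Lemma S6 (Variance of the additive noise).** *The series (1) converges absolutely, and*
$$v_N:=\frac1N\sum_b\mathbb E[(\Delta_b^{\rm add})^2\mid\mathcal G]\longrightarrow R(f)\quad\text{in probability}.$$

*Proof.* Let $\Gamma_k(x^1,\dots,x^{k+1})$ be the expectation of $e^1e^{k+1}$ in Definition 3, with the positions held fixed. Then $|\Gamma_k|\le4$. By stationarity of $\Pi^*$,
$$v_N=\frac1N\sum_b\sum_{i,j\in I_b}\Gamma_{|i-j|}(X^{i\wedge j},\dots,X^{i\vee j}).$$
Given $\mathcal F$, the inner sums are independent and bounded by $4m^2$. Thus $\operatorname{Var}(v_N\mid\mathcal F)\le16m^3/N\to0$. It remains to study
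$$\mathbb E[v_N\mid\mathcal F]=a_{N,0}+2\sum_{k\ge1}a_{N,k},\qquad a_{N,k}=\frac1N\sum_b\sum_{i:\ i,\,i+k\in I_b}\mathbb E[\Gamma_k(X^i,\dots,X^{i+k})\mid\mathcal F].$$
For fixed $k$, only $o(N)$ indices $i$ are omitted. Property (L) for $Y$ gives $a_{N,k}\to P_t(\Gamma_k)$ in probability, and in $L^1$ by boundedness.

To control large $k$, let $g(i,k)$ be the number of good indices strictly between $i$ and $i+k$. We claim that
$$\big|\mathbb E[\Gamma_k(X^i,\dots,X^{i+k})\mid\mathcal F]\big|\le C\rho^{g(i,k)}.\tag{S4}$$

- *Systematic case.* Condition also on $\Pi^*$, the two end particles and the intermediate coins. This fixes the first error. Each successful coin gives a weight whose density modulo one is at most $2/\delta$. The last error has mean zero when the intermediate weight is uniform modulo one. Lemma S2 therefore bounds the conditional expectation by $C\rho^L$, where $L$ is the number of successes. Finally, $\mathbb E[\rho^L\mid\mathcal F]=(1-\delta+\delta\rho)^{g(i,k)}$.
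- *Stratified case.* Given $\Theta$ and the positions, both errors are centered. They are independent when the intermediate weight is at least $1$. Now apply (S3).

For $k\ge2$, let $s=\lfloor\sqrt{k-1}\rfloor$. We have $g(i,k)\ge s$ except for at most $s\,b_s(Y;D,1)$ indices $i$. Properties (R) and (S4) give, uniformly in $N$,
$$\mathbb E[\mathbf 1_{\Omega_N}|a_{N,k}|]\le C(\rho^s+s^{-4})\le Ck^{-2}.$$
Letting $N\to\infty$ shows that $|P_t(\Gamma_k)|\le Ck^{-2}$. Dominated convergence for series concludes the proof. ∎

**Lemma S7 (Conditional CLT).** *For any real $\mathcal G$-measurable variables $Z_N$,*
$$\mathbb E\,e^{\mathrm i(Z_N+\Xi^N(f))}-e^{-R(f)/2}\,\mathbb E\,e^{\mathrm iZ_N}\to0.$$

*Proof. Indices outside the blocks.* Those before the first block or after the last contribute $O(m/\sqrt N)$ to $\Xi^N(f)$. The others form gaps of length $2\ell$. These gaps themselves satisfy the hypothesis of Lemma S5, with pads lying inside the blocks.

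After that decoupling, the gap errors are conditionally independent, centered and bounded by $4\ell$. Their sum divided by $\sqrt N$ has variance at most $16\ell^2/m\to0$. So the true gap errors contribute $o_{\mathbb P}(1)$.

*Decoupling.* By Lemma S5 applied to the $I_b$, we may now replace $\Xi^N(f)$ by $N^{-1/2}\sum_b\Delta_b$.

*Multiplicative noise.* Given $\mathcal G$, the variables $\Delta_b-\Delta_b^{\rm add}$ are independent and centered. The two weight vectors of a block differ by at most $m|\bar G^{-1}-c^{-1}|$ in $\ell^1$ norm. On the event $\{\bar G\ge c/2\}$, Lemma S1 and (S2) give
$$\operatorname{Var}\Big(\frac1{\sqrt N}\sum_b(\Delta_b-\Delta_b^{\rm add})\ \Big|\ \mathcal G\Big)\le Cm^3|\bar G^{-1}-c^{-1}|=O_{\mathbb P}(m^3/\sqrt N)=o_{\mathbb P}(1).$$

*Additive noise.* Given $\mathcal G$, the variables $N^{-1/2}\Delta_b^{\rm add}$ are independent, centered and bounded by $2m/\sqrt N\to0$. Their total variance $v_N$ tends to $R(f)$ by Lemma S6. By Lindeberg's theorem, the conditional characteristic function of their sum, evaluated at $1$, tends to $e^{-R(f)/2}$ in probability. Multiply by $e^{\mathrm iZ_N}$ and take expectations. ∎

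### B.4 Regularity of the next generation

**Lemma S8.** *The list $Y_{t+1}$ of step 3, before any shuffling, is regular. Its limit is the unshuffled law $Q_{t+1}$ of Definition 3, which has marginal $\pi_t$.*

*Proof.* Since $P_t$ is stationary and $G>0$, Poincaré recurrence gives $\sum_iw^i=\infty$ almost surely. The list in Definition 3 is therefore infinite. Also, $\mathbb E[n^1\varphi(X^1)]=\pi_t(\varphi)$, so $Q_{t+1}$ is a probability with marginal $\pi_t$.

We work on the event $\{\bar G\ge c/2\}$, where all counts are at most $K=\lceil2/c\rceil+2$. Let $A_j$ be the index of the parent of $Y_{t+1}^j$.

*Local averages involving counts.* Let $\Phi$ be a function of $q$ consecutive pairs $(X^i,n^i)$, bounded when the counts are at most $K$. We first show that its average over $i$ converges in probability to its expectation in Definition 3.

Only $o(N)$ windows are not contained in a block. In the others, Lemma S5 lets us replace $n$ by $\tilde n$. Lemma S1 then lets us replace $\tilde n$ by $n_\circ$, since the conditionally expected fraction of blocks on which they differ is at most $m^2|\bar G^{-1}-c^{-1}|=o_{\mathbb P}(1)$.

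Given $\mathcal F$, the blocks $(X^i,n_\circ^i)_{i\in I_b}$ are independent, so the resulting average has variance $O(m/N)$. By stationarity of $\Pi^*$, its conditional mean is a local average along $Y$, up to $o(1)$. Property (L) gives the stated limit.

*Property (L).* Fix $\varphi$ on $E^k$. The sequence $A_j$ is nondecreasing, so $\sum_j(A_{j+k-1}-A_j)\le kN$. Hence at most $kN/q$ indices $j$ satisfy $A_{j+k-1}-A_j\ge q$.

Group the other indices by their parent. Up to $O(q)$ boundary terms, their contribution is the sum, over windows of $q$ parents, of
$$\Phi_q=\sum_{j=1}^{n^1}\varphi(Y^j,\dots,Y^{j+k-1})\,\mathbf 1\{j+k-1\le n^1+\dots+n^q\},$$
where parents and offspring are numbered from the start of the window. Let $N\to\infty$, using the previous step, and then let $q\to\infty$. By dominated convergence, $\mathbb E\Phi_q\to Q_{t+1}(\varphi)$.

*Property (R).* If $\pi_t(A)>0$, choose $a>0$ such that $A'=A\cap\{G\ge a\}$ has positive $\eta_t$-measure. Let $r'=\lceil(r+2)/a\rceil$. An $(A',r')$-run of parents has weight at least $r+2$, so its offspring contain an $(A,r)$-run.

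An interval of $L$ offspring starting at $j$ contains all offspring of the $s=\lfloor L/K\rfloor-2$ parents that follow $A_j$. The map $j\mapsto A_j$ is at most $K$-to-one. Thus, whenever $s\ge1$,
$$b_L(Y_{t+1};A,r)\le K\,b_s(X;A',r').$$
Property (R) for $X$ concludes the proof. ∎

### B.5 Final theorem

*Proof of Theorem 1.* Let $Z_N$ be a linear combination of the noises at times before $t$. It is $\mathcal F$-measurable.

Restricting $W_t^N(h)$ to the indices in $\bigcup_bI_b$ makes it $\mathcal G$-measurable. This changes it by a centered term of variance $O(\ell/m+m/N)=o(1)$. Lemma S7 therefore gives
$$\mathbb E\,e^{\mathrm i(Z_N+W_t^N(h)+\Xi_t^N(f))}=e^{-R_t(f)/2}\,\mathbb E\,e^{\mathrm i(Z_N+W_t^N(h))}+o(1).$$

Given $\mathcal F$, the variable $W_t^N(h)$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its conditional variance tends to $\Sigma_t(h)$ by (L). The right-hand side thus equals
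$$e^{-(R_t(f)+\Sigma_t(h))/2}\,\mathbb E\,e^{\mathrm iZ_N}+o(1).$$
Both noises are linear in their test functions, so this proves the joint convergence up to time $t$. Lemma S8, followed by Lemma S4 in the shuffled case, gives the rest of $(H_{t+1})$. ∎

*Proof of Corollary 2.* By (S2), replacing $\bar G_s^{-1}$ by $c_s^{-1}$ in (S1) costs $o_{\mathbb P}(1)$. After iteration, each $\sqrt N(\eta_t^N-\eta_t)(f)$ is a finite sum of noises with deterministic test functions, plus $o_{\mathbb P}(1)$. Theorem 1 and the Cramér–Wold device give joint asymptotic normality and the recursion for $V_t$. The last assertion follows from the delta method. ∎

## C Computation of the covariance

*Proof of Proposition 3.* Write $\Pi^*=\mathbb Z-U$ with $U$ uniform, and let $\psi(\theta)=\{\theta\}-1/2$. Then
$$n^i-w^i=\psi(U+S^{i-1})-\psi(U+S^i),\qquad |\hat\psi(k)|^2=\frac1{4\pi^2k^2}\quad(k\ne0).$$
Put $\zeta_k^i=\exp(2\pi\mathrm ikS^i)$. Parseval's identity in $U$ gives
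$$\mathbb E\Big(\sum_{i=1}^qe^i\Big)^2=\sum_{k\ge1}\frac{\mathbb E|T_{q,k}|^2}{2\pi^2k^2},\qquad T_{q,k}=\sum_{i=1}^qf(X^i)(\zeta_k^{i-1}-\zeta_k^i).\tag{S5}$$
Since (1) converges absolutely, the left-hand side divided by $q$ tends to $R^{\rm sys}(f)$.

By Assumption 2, $z_k$ is not almost surely equal to $1$, so $\lambda_k$ is well defined. We use a martingale approximation in the manner of Gordin (1969):
$$T_{q,k}=\sum_{i=1}^q\zeta_k^{i-1}\,\big[(f-\lambda_k)(1-z_k)\big](X^i)+\lambda_k(1-\zeta_k^q).$$
The choice of $\lambda_k$ makes the summands martingale differences. Hence
$$q^{-1}\,\mathbb E|T_{q,k}|^2\longrightarrow r_k:=\eta\big(|f-\lambda_k|^2|1-z_k|^2\big).$$

For a bound uniform in $k$, we use a forward–backward decomposition, an idea due to Lyons and Zheng (1988). With $\bar f=f-\eta f$,
$$T_{q,k}=\sum_i\bar f(X^i)\zeta_k^{i-1}-\zeta_k^q\sum_i\bar f(X^i)\prod_{i<j\le q}z_k(X^j)^{-1}+\eta(f)(1-\zeta_k^q).$$
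Each of the two sums has orthogonal terms. Therefore $\|T_{q,k}\|_{L^2}\le2\sqrt{q\operatorname{Var}_\eta f}+2$.

This justifies dominated convergence in (S5) and shows that $r_k\le4\operatorname{Var}_\eta f$. The inequality of the proposition follows from $\sum_{k\ge1}2/(\pi^2k^2)=1/3$. ∎

*Proof of Corollary 4.* The law of $w$ is absolutely continuous, so Proposition 3 applies.

*Item 1.* Here $z_k=\exp(2\pi\mathrm ik\varepsilon\xi)$. For fixed $k$,
$$\eta(f(1-z_k))=-2\pi\mathrm ik\varepsilon\operatorname{Cov}_\eta(f,\xi)+O(\varepsilon^2),\qquad \eta(1-z_k)=2\pi^2k^2\varepsilon^2\operatorname{Var}_\eta\xi+O(\varepsilon^3).$$
Thus $\varepsilon\lambda_k\to-\mathrm i\operatorname{Cov}_\eta(f,\xi)/(\pi k\operatorname{Var}_\eta\xi)$. Also, $|1-z_k|^2/\varepsilon^2\to4\pi^2k^2\xi^2$ uniformly. It follows that
$$r_k\to4\operatorname{Cov}_\eta(f,\xi)^2/\operatorname{Var}_\eta\xi.$$
The bound $r_k\le4\operatorname{Var}_\eta f$ allows us to sum these limits over $k$.

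*Item 2.* For small $\varepsilon$ we have $w\ge1/2$. The terms of (1) with $k\ge3$ then vanish, by the stratified case of the proof of (S4). By Lemma S1, the remaining terms converge to their values at $w\equiv1$.

At $w\equiv1$, given $\Theta$ and the positions, each point of $\Pi^*$ independently selects one of two adjacent particles, with probabilities $\Theta$ and $1-\Theta$. The variance per particle is
$$\mathbb E[\Theta(1-\Theta)]\ \mathbb E\big(f(X^1)-f(X^2)\big)^2=\tfrac13\operatorname{Var}_\eta f.$$

*Item 3.* We have $\operatorname{Cov}_\eta(f,\xi)=1/4$ and $\operatorname{Var}_\eta\xi=1/3$, so item 1 gives the limit $1/16$. Finally, $\operatorname{Var}_\pi(f)\le\pi(f)=\varepsilon/4$. ∎
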